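# How small can the influence function of a penalized M-estimator be? Convex losses and independent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, the least gross-error sensitivity of a penalized M-estimator with a convex loss in a linear model with $s$ active covariates among $d$. The covariates are independent, identically distributed and symmetric, with a bounded density and regular tails having more than four moments. The penalty does not shrink large coefficients, and the sensitivity is evaluated at normal errors. Over all convex differentiable losses that have a bounded gradient and are Fisher consistent for symmetric errors, the optimal worst-case sensitivity has order $\sqrt s\,Q(\max\{1/s,s/d\})$, where $Q$ is the upper quantile function of the absolute value of a covariate. For normal covariates this is $\sqrt{s\log(e\min\{s,d/s\})}$. Hence no such loss attains the oracle order $\sqrt s$ when $s$ and $d/s$ both grow. A simple loss that deletes large cells has a sensitivity bounded independently of $d$, which is impossible for the classical generalized M-estimators.

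*Keywords:* convex loss; gross-error sensitivity; leverage points; oracle property; robust statistics; sparse regression

## 1. Introduction

The supremum of the norm of the influence function, called the gross-error sensitivity, measures the worst first order bias that a small contamination can cause. Making it small while retaining efficiency is Hampel's optimality problem (Hampel *et al.* [5]). In regression it leads to generalized M-estimators, or GM-estimators, which downweight observations with large covariates (Krasker [7], Krasker and Welsch [8]). With $s$ standardized covariates, the sensitivity of a locally linear estimator is at least of order $\sqrt s$; see [5] and He and Simpson [6].

Avella-Medina [1] derived the influence function of general penalized M-estimators. Related computations are due to Wang *et al.* [15] and Öllerer *et al.* [12]. The influence function vanishes outside the selected support, and it is bounded when the gradient of the loss is bounded. For penalties such as the scad (Fan and Li [4]) and large coefficients, it is the influence function of an oracle that knows the support and uses the same loss. Oracle properties of this type are proved for robust losses in high dimensions by Loh [10] and Avella-Medina and Ronchetti [2].

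An oracle would not use the same loss, however. It would downweight an observation only when its active covariates are large. A penalized M-estimator must choose one loss for all supports. We ask how small the influence function of [1] can be made under this constraint.

We answer the question for independent symmetric covariates satisfying condition (D) below, for losses satisfying (A1)–(A2), and for penalties that do not shrink large coefficients. Let $Q(\alpha)$ be the upper $\alpha$ quantile of $|X_1|$. First, the best sensitivity of a GM loss, convex or not, has order $\sqrt s\,Q(s/d)$. It diverges with the number of irrelevant covariates. Second, setting large covariate entries to zero gives a convex, exactly Fisher consistent loss with sensitivity at most of order $\sqrt s\,Q(1/s)$ and with efficiency as close to one as desired. Third, and this is the main result, no convex loss improves on the better of these two orders. The lower bound assumes no equivariance, no particular form of the loss and no bound on the condition number of its Hessian.

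Modifying individual cells is not a new idea. Sun *et al.* [13] winsorize covariates at a level that grows with the sample size, and Leung *et al.* [9] filter outlying cells. Dimitriadis *et al.* [3] characterize the losses that are consistent over rich semiparametric models. Our losses may be tailored to a known covariate law, and the optimal one need not depend on $\theta$ only through $x^T\theta$. Tian *et al.* [14] prove dimension-dependent contamination barriers for regularization in a different problem, multi-task learning. We know of no earlier lower bound beyond $\sqrt s$ for the sensitivity of general convex losses in sparse regression.

Section 2 states the results. Section 3 shows that a second stage recovers the oracle order. Section 4 discusses limitations, and Section 5 contains the proofs.

## 2. Penalized M-estimators and gross-error sensitivity

### 2.1. Background

Let $Z=(X,Y)$ with $Y=X^T\theta+U$, where $U$ is independent of $X\in\mathbb R^d$. We write $F_\theta$ and $E_\theta$ for the law and expectation when $U$ is standard normal. We assume the following throughout.

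**(D)** The coordinates of $X$ are i.i.d., symmetric and unbounded, with variance one and a bounded density. For some $q>4$, the function $t^qP(|X_1|>t)$ is nonincreasing for large $t$.

This covers the normal and Laplace laws and Student laws with more than four degrees of freedom, after standardization. Positive constants $c,C$ depend only on the law of $X_1$. Put
$$Q(\alpha)=\inf\{t\ge1:P(|X_1|>t)\le\alpha\}.$$
By (D), there is $\alpha_0\in(0,1/2)$ such that
$$P(|X_1|>Q(\alpha))=\alpha,\qquad Q(\alpha)\le(\alpha'/\alpha)^{1/4}Q(\alpha')\qquad(\alpha\le\alpha'\le\alpha_0).\tag{2.1}$$
In particular $Q(\alpha)\le C\alpha^{-1/4}$, and changing $\alpha$ by a constant factor changes $Q(\alpha)$ by at most a constant factor.

Fix $1\le s\le d$ and $b>0$. Let $\Theta_{s,b}$ be the set of vectors with exactly $s$ nonzero entries, all larger than $b$ in absolute value. We denote the support of $\theta$ by $S$, and identify $\mathbb R^S$ with the vectors vanishing outside $S$. Our conditions on a measurable loss $L(z,\theta)$ are as follows.

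**(A1)** $L$ is continuously differentiable in $\theta$, and its gradient $\psi$ satisfies $B=\sup_{z,\theta}\|\psi(z,\theta)\|<\infty$.

**(A2)** $E[\psi(Z,\theta)]=0$ whenever $Y=X^T\theta+U$, the vector $\theta$ has at most $s$ nonzero entries, and $U$ is symmetric and independent of $X$.

**(A3)** $L$ is convex in $\theta$.

The loss may depend on $d,s,b$ and the law of $X$. The value of $B$ does not enter our bounds. For $\theta\in\Theta_{s,b}$ let
$$M(\theta)=-E_\theta[\psi_S(Z,\theta)X_S^TU],$$
and define the worst-case gross-error sensitivity
$$\gamma(L)=\sup_{\theta\in\Theta_{s,b}}\ \sup_z\ \|M(\theta)^{-1}\psi_S(z,\theta)\|.\tag{2.2}$$
We set $\gamma(L)=\infty$ if some $M(\theta)$ is singular.

**Lemma 1.** *Under (D) and (A1)–(A2), $M(\theta)$ is the Hessian at $\theta$ of the risk under $F_\theta$ restricted to $\mathbb R^S$, and $\gamma(L)\ge\sqrt s$. If also (A3) holds and $\gamma(L)<\infty$, then $\inf_{\Theta_{s,b}}\|M(\theta)\|_F>0$, where $\|\cdot\|_F$ is the Frobenius norm.*

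To interpret (2.2), consider the regularized risk
$$E_F[L(Z,\vartheta)-L(Z,0)]+\sum_{j=1}^dp_\lambda(|\vartheta_j|).\tag{2.3}$$
Suppose that $p_\lambda$ is continuously differentiable on $[0,\infty)$, has $p_\lambda'(0)>0$, and is constant on $[b,\infty)$. The scad has these properties for small enough $\lambda$.

Let $\theta\in\Theta_{s,b}$ with $M(\theta)$ positive definite. For $F=(1-\varepsilon)F_\theta+\varepsilon\Delta_z$, let $T(F)$ minimize (2.3) in a small fixed neighborhood of $\theta$. For small $\varepsilon$, the partial derivatives of the risk there are smaller in absolute value than $p'_\lambda(0)/2$, so $T(F)$ has support $S$. Expanding the first order condition on $S$ gives
$$\mathrm{IF}_S(z;F_\theta,T)=-M(\theta)^{-1}\psi_S(z,\theta),\qquad \mathrm{IF}_{S^c}(z;F_\theta,T)=0.$$
This is the formula of [1, Proposition 2], and $\gamma(L)$ is the best uniform bound on its norm.

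### 2.2. Optimal sensitivity

**Theorem 1.** *Assume (D). For all $1\le s\le d$ and $b>0$,*
$$c\sqrt s\,Q\Big(\max\Big\{\frac1s,\frac sd\Big\}\Big)\ \le\ \inf_L\gamma(L)\ \le\ C\sqrt s\,Q\Big(\max\Big\{\frac1s,\frac sd\Big\}\Big),$$
*where the infimum is over all losses satisfying (A1)–(A3).*

The constants do not depend on $b$, so the lower bound persists for arbitrarily strong signals.

The upper bound is attained by explicit losses. Let $\rho_\kappa$ be Huber's function, with $\rho_\kappa'(t)=\max\{-\kappa,\min\{t,\kappa\}\}$. Let $\|x\|_{(s)}$ be the Euclidean norm of the $s$ entries of $x$ that are largest in absolute value. Consider
$$L(x,y,\theta)=\rho_\kappa(y-\tilde x^T\theta),\tag{2.4}$$
with one of the following rules, where $\delta>0$ is small.

- *Cell deletion:* $\tilde x_j=x_j1\{|x_j|\le Q(\delta/s)\}$.
- *Row deletion:* $\tilde x=x\,1\{\|x\|_{(s)}^2\le E\|X\|_{(s)}^2/\delta\}$.

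**Proposition 1.** *Assume (D). For every $\eta>0$ there are $\kappa,\delta,C_\eta$, depending only on $\eta$ and the law of $X_1$, such that both losses satisfy (A1)–(A3) and*
$$E_\theta[\mathrm{IF}_S\mathrm{IF}_S^T]\preceq(1+\eta)I_s\qquad(\theta\in\Theta_{s,b}).$$
*Moreover, $\gamma(L)\le C_\eta\sqrt s\,Q(1/s)$ for cell deletion and $\gamma(L)\le C_\eta\sqrt s\,Q(s/d)$ for row deletion.*

The oracle least squares estimator has asymptotic covariance $I_s$. Requiring any fixed efficiency below one therefore leaves the order in Theorem 1 unchanged. The case $d=s$ shows that the optimal order for a known support is $\sqrt s$.

We call $L$ a GM loss if it has the form $\rho(x,y-x^T\theta)$, up to a term free of $\theta$. Row deletion gives a GM loss, and it has the optimal order in that class.

**Proposition 2.** *Under (D), every GM loss satisfying (A1)–(A2), convex or not, has $\gamma(L)\ge c\sqrt s\,Q(s/d)$.*

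**Example 1 (Normal and Student covariates).** The optimal orders are as follows.

| Class of losses | Normal | Student, $\nu>4$ degrees of freedom |
|---|---|---|
| Support known | $\sqrt s$ | $\sqrt s$ |
| Convex | $\sqrt{s\log(e\min\{s,d/s\})}$ | $\sqrt s\,\min\{s,d/s\}^{1/\nu}$ |
| GM | $\sqrt{s\log(ed/s)}$ | $\sqrt s\,(d/s)^{1/\nu}$ |

For convex losses, the cost of irrelevant covariates increases until $d$ is of order $s^2$ and then stops increasing. For Student covariates and $d=s^3$, the three rows are separated by powers of $s$.

**Remark 2.1.** The idea of the lower bound is to activate coefficients one at a time, each much smaller than the previous one. We follow the weight that the loss gives to the residual. If the sensitivity is small, convexity and Fisher consistency force this weight to decrease at each step, by a fraction comparable to the probability of a large cell. After $s/2$ steps too little weight remains to account for the Hessian, unless large cells have probability of order $1/s$ or less. Successive scales are also used in lexicographic differentiation (Nesterov [11]), but we need no result from that theory.

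## 3. Two-stage penalized M-estimators

In the two-stage framework of [1, Section 3], the second loss may depend on the first estimate. This removes the obstruction.

Take as first stage the functional $T$ of Section 2.1, with either loss of Proposition 1. In the second stage, discard the unselected covariates and minimize the row deletion loss built from the selected ones. At $F_\theta$ with $\theta\in\Theta_{s,b}$, the first stage selects $S$ under every sufficiently small contamination. The second stage thus has the influence function of the problem with $d=s$, and its sensitivity is at most $C\sqrt s$.

With Student covariates and $d\ge s^2$, two stages therefore improve on every one-stage loss satisfying (A1)–(A3) by a factor of order at least $s^{1/\nu}$.

## 4. Discussion

A bounded gradient gives a bounded influence function, but the size of the bound reflects the fact that the support is unknown. Under our assumptions, a one-stage estimator with a convex loss can come arbitrarily close to the oracle's efficiency. It cannot match the order of the oracle's sensitivity when $s$ and $d/s$ both diverge.

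The results concern infinitesimal contamination and penalties that leave large coefficients unshrunk. They do not cover the lasso at a fixed tuning parameter, which is not Fisher consistent. Cell deletion relies on the symmetry of the covariates and on their independence from the errors. The optimal order for correlated or skewed designs, and the exact constant for normal covariates, are not determined here.

## 5. Proofs

Write $\gamma=\gamma(L)$. When $\gamma<\infty$, the symmetry of $M(\theta)$ established below gives
$$|g^T\psi(z,\theta)|\le\gamma\|M(\theta)g\|\qquad(\theta\in\Theta_{s,b},\ g\in\mathbb R^S,\ \text{all }z).\tag{5.1}$$
We also use two consequences of (D). For any index set $S$ and matrix $A$,
$$\operatorname{Var}(X_S^TAX_S)\le C\|A\|_F^2,\qquad\text{and}\qquad E\|X_S\|^{-2}\le C/|S|\quad\text{if }|S|\ge3.\tag{5.2}$$
The first follows by expanding the square. The second follows from the bounded density when $|S|=3$, and in general from Jensen's inequality applied to blocks of three coordinates.

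### Proof of Lemma 1

For $g\in\mathbb R^S$, (A2) gives
$$E_\theta\psi(Z,\theta+g)=(E_\theta-E_{\theta+g})\psi(Z,\theta+g).$$
The likelihood ratio $dF_{\theta+g}/dF_\theta$ equals $1+UX^Tg$ up to a term of $L^1$ norm $O(\|g\|^2)$. By (A1),
$$E_\theta\psi_S(Z,\theta+g)=M(\theta)g+o(\|g\|).$$
Thus $M(\theta)$ is the Hessian and is symmetric. If $\gamma<\infty$, taking the trace of $M^{-1}M$ gives
$$s=-E_\theta[UX_S^TM(\theta)^{-1}\psi_S(Z,\theta)]\le\gamma\sqrt s.$$

For the last claim, let $\theta\ne\theta'$ in $\Theta_{s,b}$ have the same support, and let $g$ be the unit vector in the direction $\theta'-\theta$. The variable $\phi=g^T\psi(Z,\theta)$ has mean zero, so $E_\theta\phi^2\le(\sup\phi)(\sup(-\phi))$. Bessel's inequality and (5.1) give
$$\|M(\theta)g\|^2\le E_\theta\phi^2\le(\sup\phi)\,\gamma\|M(\theta)g\|.$$
By convexity, $\sup\phi\le\sup_zg^T\psi(z,\theta')\le\gamma\|M(\theta')\|_F$. Hence $\|M(\theta')\|_F\ge\lambda_{\min}(M(\theta))/\gamma^2$. It suffices to fix one $\theta$ for each of the finitely many supports. ∎

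### Proof of Proposition 1

Conditions (A1) and (A3) are clear. The deleted set depends only on the absolute values of the entries of $X$. Changing the signs of $U$ and of all deleted entries therefore preserves the joint law. It also preserves $\tilde X$ and reverses the residual $U+(X-\tilde X)^T\theta$. This proves (A2).

Let $\mathcal E$ be the event that no entry in $S$ is deleted. It has probability at least $1-\delta$ and is invariant under sign changes. Thus $E[1_{\mathcal E^c}X_SX_S^T]$ and $E[1_{\mathcal E^c}\tilde X_S\tilde X_S^T]$ are diagonal, with entries at most $C\sqrt\delta$. On $\mathcal E$ the residual is $U$, so
$$M(\theta)=E_\theta[\rho_\kappa''(Y-\tilde X^T\theta)\tilde X_S\tilde X_S^T]\succeq P(|U|\le\kappa)(1-C\sqrt\delta)I_s,$$
$$E_\theta[\psi_S\psi_S^T]\preceq(1+C\kappa^2\sqrt\delta)I_s.$$
Choosing $\kappa$ large and then $\delta$ small proves the covariance bound.

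Finally, $\|\psi_S\|\le\kappa\|\tilde x_S\|$. For cell deletion this is at most $\kappa\sqrt s\,Q(\delta/s)$. For row deletion, take $\tau=Q(\min\{s/d,\alpha_0\})$. Condition (D) gives
$$E\|X\|_{(s)}^2\le s\tau^2+d\int_\tau^\infty2tP(|X_1|>t)\,dt\le Cs\tau^2.$$
Both sensitivity bounds now follow from (2.1). ∎

### Proof of Proposition 2

We may assume that $\gamma<\infty$ and, by Lemma 1, that $d/s$ exceeds a large constant. Write $\psi=-\chi(x,y-x^T\theta)x$ and $w(x)=E[U\chi(x,U)]$. Then
$$M(\theta)=M_S:=E[w(X)X_SX_S^T].$$
By (5.1), for every $x$ and $S$,
$$|w(x)|\,\|x_S\|_1\le\gamma\|M_S\operatorname{sgn}(x_S)\|.$$

Take $S$ to be the positions of the $s$ largest $|X_j|$, and let $H$ be the sum of these values. Then $S$ is uniform, and $S$, $H$ and the signs of $X$ are independent. Therefore
$$Ew^2\le\gamma^2\,E[H^{-2}]\,\max_S\|M_S\|_F^2.$$
The right side is finite, and $Ew^2>0$ because $M_S$ is invertible. By (5.2), $\|M_S\|_F^2\le CsEw^2$. It follows that $\gamma^{-2}\le CsE[H^{-2}]$.

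For $\alpha=2^ls/d\le\alpha_0$ with $l\ge1$, Chernoff's bound and (2.1) give
$$P(H<sQ(\alpha))\le e^{-2^ls/8},\qquad Q(\alpha)\ge2^{-l}Q(s/d).$$
Summing over $l$ bounds $E[H^{-2}]$ by $C(sQ(s/d))^{-2}$, apart from the contribution of an event of probability at most $e^{-cd}$. Since $H\ge\max_{j\le5}|X_j|$, we have $E[H^{-4}]\le C$. That event thus contributes at most $Ce^{-cd/2}\le C(sQ(s/d))^{-2}$. ∎

### Proof of Theorem 1

The upper bound follows from Proposition 1. For the lower bound, put $r=\lceil4/\alpha_0\rceil$ and $n=\lfloor s/2\rfloor$. By Lemma 1 we may assume $n>r$ and $4s/d\le\alpha_0$. Since $Q(1/s)\le Cs^{1/4}$, we may also assume $\gamma\le c_0s$, where the small constant $c_0$ is chosen in Step 2.

The loss, $d$ and $s$ are now fixed. The symbols $o(\cdot)$ and $O(\cdot)$ refer to an auxiliary integer $N\to\infty$, and may depend on these fixed objects.

**Step 1. A random parameter with separated scales.** Choose the following independently of one another and of $X$:

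- a uniform sequence of distinct indices $i_1,\dots,i_s$;
- uniform signs $\zeta_1,\dots,\zeta_s$;
- exponents $m_k$ uniform on $[(2s-2k+1)N,(2s-2k+2)N]$.

With $e_j$ the coordinate vectors, set
$$R_k=N^{m_k},\qquad\theta=\sum_{k=1}^s\zeta_kR_ke_{i_k},\qquad\mu=E\|M(\theta)\|_F.$$
Then $R_k/R_{k+1}\ge N^N$, and $\theta\in\Theta_{s,b}$ for large $N$. By (A1) and Lemma 1, $\mu$ is bounded above and away from zero as $N\to\infty$.

The density of $R_k$ is monotone on its support and is at most the reciprocal of the smallest possible value of $R_k$. Together with the uniformity of $m_k$, this gives two facts.

**(F1)** Given the indices, shifting $\theta$ by a fixed vector of $\mathbb R^S$ changes its law by $o(1)$ in total variation.

**(F2)** Replacing $R_k$ by $R_k/N^2$ changes its law by $o(1)$ in total variation.

We use the first $r$ coordinates to move the residual while keeping the observation fixed. Put
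$$I=\{i_1,\dots,i_r\},\quad \theta^0=\theta_I,\quad t_k=\sum_{r<l\le k}\zeta_lR_le_{i_l},\quad v=\frac{X_I}{\|X_I\|^2},\quad Z^0=(X,X^T\theta^0).$$
For $u\in\mathbb R$ and $t\in\mathbb R^{I^c}$, define
$$\theta(u,t)=\theta^0+t-(u+X^Tt)v.$$
The residual of $Z^0$ at $\theta(u,t)$ is $u$. Write $\Psi(u,t)=\psi(Z^0,\theta(u,t))$. The function $(u,t)\mapsto L(Z^0,\theta(u,t))$ is convex, with partial derivatives
$$a=-v^T\Psi\quad\text{in }u,\qquad h_j=\Psi_j+X_ja\quad\text{in the }j\text{th coordinate of }t.\tag{5.3}$$
These are $O(G)$, where $G=(1+\|v\|)(1+\|X\|)$. By (5.2) and (D), $G(1+\|X\|)$ is integrable, which justifies the uses of dominated convergence below. We need two more facts.

**(F3)** Suppose that $|u|+\|t\|=O(NR_{r+1})$, and that the coefficients $(\zeta_kR_k)_{k\le r}$ are independent of the collection formed by $u,t,X$ and the indices. Conditionally on that collection, the laws of
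$$(Z^0,\theta(u,t))\qquad\text{and}\qquad\big((X,X^T(\theta^0+t)+u),\ \theta^0+t\big)$$
are at total variation distance $O(GN^{1-N})$. Indeed, the first pair is obtained from the second by shifting $\theta^0$ by $-(u+X^Tt)v$.

**(F4)** Suppose that two points $(u,t)$ differ by $\Delta>0$ in one coordinate and by $O(\Delta/N)$ in all the others. Then the partial derivative in that coordinate at the upper point is at least its value at the lower point, minus $O(G/N)$. This follows from the monotonicity of the gradient.

For $u\ge0$ and $r\le k\le n$, define
$$W(u,t)=\tfrac12\{a(u,t)-a(-u,t)\}\ge0,\qquad W_k=W(NR_{k+1},t_k),\qquad V_k=EW_k.$$
By (F4), $W_k\le W(2NR_{k+1},t_s)+O(G/N)$. Apply (F3) and (5.1) to the two terms defining the right side. We obtain the following crude bound. If $\phi$ is a function of $X$ and the indices, with $0\le\phi\le1+\|X\|$ and $E[\phi^2\mid\text{indices}]\le\delta^2$, then
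$$E[\phi W_k]\le\gamma E\big[\phi\|v\|\|M(\theta)\|_F\big]+o(1)\le C\gamma\mu\delta+o(1).\tag{5.4}$$

**Step 2. The remaining weight controls the Hessian.** We prove that
$$\mu\le2\sqrt s\,V_n+o(1).\tag{5.5}$$
Let $Z_u=(X,X^T\theta+u)$, and let $U$ be an independent standard normal variable. In (a)–(c) we condition on the indices. In (a) and (b) we also fix $X=x$, with $x_S\neq0$.

(a) *For fixed $g,g'\in\mathbb R^S$ with $g\perp x_S$ and fixed $u$,*
$$g^T\{\psi(Z_u,\theta+g')-\psi(Z_u,\theta)\}=o_P(1).$$
For $\ell>0$, monotonicity places both $g^T\psi(Z_u,\theta+g')$ and $g^T\psi(Z_u,\theta)$ between $g^T\psi(Z_u,\theta-\ell g)$ and $g^T\psi(Z_u,\theta+\ell g)$, up to an error $2B\|g'\|/\ell$. Shifting $\theta$ along $g$ does not change $Z_u$. By (F1), the nonnegative gap between the two endpoints therefore has mean $o(1)$. Let $N\to\infty$ and then $\ell\to\infty$.

(b) *For fixed $g\in\mathbb R^S$ with $g\perp x_S$,*
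$$\psi_S(Z_U,\theta+g)-\psi_S(Z_U,\theta)=o_P(1).$$
By (a), only the component along $x_S$ needs attention. For $\delta>0$, monotonicity and (a) place both $x_S^T\psi(Z_U,\theta+g)$ and $x_S^T\psi(Z_U,\theta)$ between the values $x_S^T\psi(Z_U,\theta\pm\delta x_S)$, up to $o_P(1)$. By (F1), these two shifts of $\theta$ can be transferred to shifts of $U$ of size $\delta\|x_S\|^2$. The gap thus has mean $O(\delta)+o(1)$. Let $N\to\infty$ and then $\delta\to0$.

(c) *For every fixed $g\in\mathbb R^S$, $M(\theta+g)-M(\theta)=o_P(1)$.*

Write $M(\theta)=E_X\Phi(X,\theta)$, where
$$\Phi(x,\theta)=-E_U[U\psi_S((x,x^T\theta+U),\theta)]\,x_S^T,$$
and use this formula on all of $\mathbb R^S$. For almost every pair $x,x'$ we can write $g=g_1+g_2$ in $\mathbb R^S$, with $g_1\perp x_S$ and $g_2\perp x'_S$. With the Frobenius inner product, (F1) and (b) give
$$\begin{aligned}E\langle\Phi(x,\theta+g),\Phi(x',\theta)\rangle&=E\langle\Phi(x,\theta+g_1),\Phi(x',\theta-g_2)\rangle+o(1)\\&=E\langle\Phi(x,\theta),\Phi(x',\theta)\rangle+o(1).\end{aligned}$$
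Integrating over $x$ and $x'$ yields $E\langle M(\theta+g),M(\theta)\rangle=E\|M(\theta)\|_F^2+o(1)$. By (F1), $E\|M(\theta+g)\|_F^2$ has the same value up to $o(1)$. This proves (c).

Now put $A=M(\theta)/\|M(\theta)\|_F$, so that $\mu=-E[U\psi_S(Z_U,\theta)^TAX_S]$. Shift $\theta$ by $-Uv$, using (F1). This turns $Z_U$ into $Z_0$. By (c) and Lemma 1, it changes $A$ by $o_P(1)$. Since $EU=0$,
$$\mu=E[U\Delta^TAX_S]+o(1),\qquad\Delta=\psi_S(Z_0,\theta)-\psi_S(Z_0,\theta-Uv).$$
By (a) and $v^TX=1$, we have $\Delta=(v^T\Delta)X_S+o_P(1)$. Set $w=Uv^T\Delta$, which is nonnegative by convexity. Since $|\operatorname{tr}A|\le\sqrt s$,
$$\mu=E[wX_S^TAX_S]+o(1)\le\sqrt s\,Ew+E\big[w\,|X_S^TAX_S-\operatorname{tr}A|\big]+o(1).\tag{5.6}$$

Also $w\|X_S\|^2=UX_S^T\Delta+o_P(1)$. Hence (5.1) and (c) give
$$w\le\frac{2\gamma|U|\,\|M(\theta)X_S\|}{\|X_S\|^2}+o_P(1).$$
By sign symmetry, exchangeability and (5.2),
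$$E\left[\frac{\|M(\theta)X_S\|^2}{\|X_S\|^4}\,\middle|\,\theta\right]=\frac{\|M(\theta)\|_F^2}{s}E\|X_S\|^{-2}\le\frac{C\|M(\theta)\|_F^2}{s^2}.$$
Conditional Cauchy–Schwarz and (5.2) now bound the second term of (5.6) by $C\gamma\mu/s+o(1)$. We choose $c_0$ so that $C\gamma/s\le1/2$.

Finally, (F3) at $(0,t_s)$ and then (F4) give
$$Ew=E[|U|\,W(|U|,t_s)]+o(1)\le V_n+o(1).$$
This proves (5.5).

**Step 3. Each new coefficient removes weight.** Fix $r<k\le n$, and put
$$\alpha=\alpha_k:=\max\{4/k,4s/d\},\qquad\tau=Q(\alpha).$$
We prove that
$$V_k\le\Big(1-\frac{\alpha}{2}\Big)V_{k-1}+\frac{C_1\gamma\mu\alpha}{s\tau}+o(1),\tag{5.7}$$
where $C_1$ depends only on the law of $X_1$.

Abbreviate $t=t_{k-1}$, $R=R_k$, $\sigma=NR_{k+1}$ and $i=i_k$. Let $J$ be the complement of $\{i_1,\dots,i_{k-1}\}$. For $j\in J$ consider the four points
$$P^j_{\eta,\delta}=(\delta\sigma,\ t+\eta Re_j),\qquad\eta,\delta\in\{-1,1\},$$
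and define
$$\omega_j=\frac14\sum_{\eta,\delta}\eta\,h_j(P^j_{\eta,\delta}),\qquad\overline W_j=\frac14\sum_{\eta,\delta}\delta\,a(P^j_{\eta,\delta}),\qquad D_j=W_{k-1}-\overline W_j.$$
Convexity gives $\omega_j\ge0$ and $\overline W_j\ge0$. Moreover $ED_i=V_{k-1}-V_k$.

*An upper bound from Fisher consistency.* By (F4), each of the four numbers
$$\delta\{a(\delta NR,t)-a(P^j_{\eta,\delta})\}$$
is at least $-O(G/N)$. Their average is $D_j$. Consequently
$$\Big|\frac14\sum_{\eta,\delta}\eta\,a(P^j_{\eta,\delta})\Big|\le D_j+O(G/N),$$
and in particular $D_j\ge-O(G/N)$.

The index $i$ is independent of $X$. Applying (F3), and then (A2) with errors $\pm\sigma$, gives $E\sum_\delta\Psi_i(P^i_{\eta,\delta})=o(1)$ for each $\eta$. By (5.3),
$$E\omega_i\le E[|X_i|D_i]+o(1).\tag{5.8}$$

*A lower bound from the sensitivity on another support.* Let $\mathcal B$ be the event that fewer than $\alpha|J|/2$ indices $j\in J$ have $|X_j|>\tau$. Since $\alpha|J|\ge2s$, its probability given the indices is at most $e^{-s/4}$. Thus (5.4) gives
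$$E[1_{\mathcal B}(1+|X_i|)W_{k-1}]\le C\gamma\mu e^{-s/16}+o(1).\tag{5.9}$$

Outside $\mathcal B$ let $K=\{j\in J:|X_j|>\tau\}$, and on $\mathcal B$ let $K=\emptyset$. Put $\pi=|K|/|J|$, so that $E\pi\le\alpha$. Outside $\mathcal B$ we have $|K|\ge s$. There we draw distinct indices $j_k,\dots,j_s$ uniformly from $K$, and set
$$t'=t+\zeta_k\frac{R}{N^2}e_{j_k}+\sum_{l>k}\zeta_lR_le_{j_l},\qquad P_\pm=(\pm2R/N,\ t'),\qquad\xi=\sum_{l\ge k}\operatorname{sgn}(X_{j_l})e_{j_l}.$$

For each selected index $j$, (F4) shows that both $h_j(P_+)$ and $h_j(P_-)$ lie between $h_j(P^j_{-1,\delta})$ and $h_j(P^j_{1,\delta})$, up to $O(G/N)$. Hence
$$\omega_j\ge\tfrac12\xi_j\{h_j(P_+)-h_j(P_-)\}-O(G/N).$$
Again by (F4), $W(2R/N,t')\ge W(R/N,t)-O(G/N)$. Using (5.3), we find
$$\omega_j-|X_j|W(R/N,t)\ge\tfrac12\xi_j\{\Psi_j(P_+)-\Psi_j(P_-)\}-O\big(G(1+\|X\|)/N\big).$$

Average this over the selected indices, of which there are at least $s/2$. Then multiply by $\pi$ and take expectations. Each selected index is uniform in $K$, whereas $i$ is uniform in $J$. Therefore
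$$E\big[1_{\{i\in K\}}\{\omega_i-|X_i|W(R/N,t)\}\big]\ge-\frac1s\sum_\pm E\big[\pi|\xi^T\Psi(P_\pm)|\big]-o(1).\tag{5.10}$$

For large $N$ the vector $\theta^0+t'$ belongs to $\Theta_{s,b}$. Both this vector and $\pi$ depend on $X$ only through the absolute values of its entries. By (F3), (5.1) and averaging over the signs of $X$,
$$\begin{aligned}E\big[\pi|\xi^T\Psi(P_\pm)|\big]&\le\gamma E\big[\pi\|M(\theta^0+t')\xi\|\big]+o(1)\\&\le\gamma E\big[\pi\|M(\theta^0+t')\|_F\big]+o(1)\le\gamma\alpha\mu+o(1).\end{aligned}$$
For the last inequality, condition on a nonzero value of $|K|$. By exchangeability, $(i_1,\dots,i_{k-1},j_k,\dots,j_s)$ is a uniform sequence of distinct indices. Then (F2) shows that $\theta^0+t'$ has asymptotically the law of $\theta$.

By (F2) we may also replace $W(R/N,t)$ by $W(NR,t)=W_{k-1}$ in (5.10). Using $\omega_i\ge0$ and (5.9), and writing $\mathcal A=\{|X_i|>\tau\}$, we obtain
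$$E\omega_i\ge E[1_{\mathcal A}|X_i|W_{k-1}]-\frac{2\gamma\mu\alpha}{s}-C\gamma\mu e^{-s/16}-o(1).\tag{5.11}$$

*Combining the two bounds.* From (5.8), (5.11) and $W_{k-1}-D_i=\overline W_i\ge0$,
$$\tau E[1_{\mathcal A}\overline W_i]\le E[1_{\mathcal A}|X_i|\overline W_i]\le\tau E[1_{\mathcal A^c}D_i]+\frac{2\gamma\mu\alpha}{s}+C\gamma\mu e^{-s/16}+o(1).$$
Add $\tau E[1_{\mathcal A}D_i]$ and divide by $\tau\ge1$ to get
$$E[1_{\mathcal A}W_{k-1}]\le V_{k-1}-V_k+\frac{2\gamma\mu\alpha}{s\tau}+C\gamma\mu e^{-s/16}+o(1).$$
Since $W_{k-1}$ does not depend on $i$, the left side is at least
$$E[\pi W_{k-1}]\ge\frac\alpha2\big(V_{k-1}-E[1_{\mathcal B}W_{k-1}]\big).$$
We use (5.9) once more. As $\alpha\ge1/s$ and $\tau\le Cs^{1/4}$, we have $e^{-s/16}\le C\alpha/(s\tau)$. This proves (5.7).

**Step 4. Solving the recursion.** For $r\le k\le n$ put
$$\alpha_k=\max\{4/k,4s/d\},\qquad\beta_k=\frac{4C_1\gamma\mu}{sQ(\alpha_k)}.$$
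For $k>r$, (2.1) gives $\beta_{k-1}\le\beta_kk/(k-1)$. Since $\alpha_k\ge4/k$,
$$(1-\alpha_k/2)\beta_{k-1}\le(1-\alpha_k/4)(1-1/k)\beta_{k-1}\le(1-\alpha_k/4)\beta_k.$$
Hence (5.7) implies
$$(V_k-\beta_k)_+\le(1-2/k)(V_{k-1}-\beta_{k-1})_++o(1).$$

The product of the factors $1-2/k$ over $r<k\le n$ is at most $C/s^2$, and (5.4) gives $V_r\le C\gamma\mu+o(1)$. Using $Q(\alpha_n)\le Cs^{1/4}$, we conclude that
$$V_n\le\beta_n+\frac{C\gamma\mu}{s^2}+o(1)\le\frac{C\gamma\mu}{sQ(\alpha_n)}+o(1).$$
Insert this in (5.5). Since $\mu$ stays bounded away from zero, letting $N\to\infty$ gives
$$\gamma\ge c\sqrt s\,Q(\alpha_n).$$
Finally $\alpha_n\le12\max\{1/s,s/d\}$, and (2.1) completes the proof. ∎
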